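# Self-Prox-Decomposable Regularizers: A Spectral Theorem and a Classification of Soft-Thresholding Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-thresholding a vector, or the singular values of a matrix, twice at level $t$ is the same as doing it once at level $2t$. We characterize all closed convex functions on a Hilbert space whose proximal maps behave in this way, and show that they are exactly Yu's self-prox-decomposable functions. For a closed gauge that is densely defined and positive away from the origin, the single identity $\mathsf P_{2\kappa}=\mathsf P_\kappa\circ\mathsf P_\kappa$ is equivalent to a spectral theorem. It implies von Neumann's trace inequality and a formula for the proximal map of every closed convex symmetric function of the spectrum. We then classify the finite-dimensional norms for which every point lies in a subspace on which the proximal map is coordinatewise soft-thresholding. No symmetry or smoothness is assumed. These norms are the weighted direct sums of nuclear-type norms attached to symmetric spaces and of norms built from Clifford algebras. They are also exactly the self-prox-decomposable norms that are decomposable at every point in the sense of Candès and Recht.

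## 1 Introduction

Much of structured estimation rests on three regularizers: the $\ell_1$ norm, the group lasso and the nuclear norm. Their proximal maps are all computed by finding a suitable orthonormal frame and soft-thresholding the coefficients. Each comes with a notion of singular values, and with a large family of related regularizers that can be handled in the same way. It is natural to ask why this happens, and which other regularizers share it.

Yu [1] studied when the proximal map of a sum is the composition of the proximal maps of its summands. He singled out the functions that decompose with their own multiples, calling them *self-prox-decomposable* (s.p.d.). They permit lazy updates in gradient methods [2], and the three norms above are examples. He did not characterize them. The goal of this paper is to show that, for norms, this algorithmic property amounts to having a spectral theory, and to list the finite-dimensional cases in which that theory is a true singular value decomposition.

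Two lines of earlier work are close to ours. The first goes from von Neumann [3] to Lewis [4] and Gowda [5]. It starts from a group action, or from a spectral map given by axioms, and deduces convexity and conjugacy formulas. We instead construct the spectral map from the regularizer. The second concerns gradient flows of seminorms. Burger et al. [6] gave sufficient conditions, for polyhedral seminorms, under which the flow equals the regularization path. Bungert et al. [7] proved this equality whenever the flow produces nonlinear eigenvectors, and obtained orthogonal increments and a spectral measure. We prove the converse and use their argument for the forward direction. González-Sanz, Nutz and Riveros Valdevenito [8] characterized the polytopes with monotone regularization paths, which is a dual form of the polyhedral case.

Section 2 fixes the setting. Section 3.1 characterizes s.p.d. functions and determines the weighted graphs whose total variation is s.p.d. Section 3.2 proves the spectral theorem for densely defined gauges that are positive away from the origin, and Section 3.3 derives new prox-decompositions from it. Section 3.4 contains our main result, the classification of soft-thresholding norms in finite dimension. Its key step shows that the singular values of such a norm are automatically smooth on an open set, and that their level sets there are isoparametric submanifolds. Published classifications of those submanifolds then give the list.

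## 2 Preliminary

Let $\mathcal H$ be a real Hilbert space and $\Gamma_0$ the set of closed proper convex functions on it. For $f\in\Gamma_0$ put
$$\mathsf P_f(y)=\operatorname*{argmin}_x\ \tfrac12\|x-y\|^2+f(x).$$
Thus $x=\mathsf P_f(y)$ iff $y-x\in\partial f(x)$. Yu [1, Theorem 1] proved, for $f+g\not\equiv\infty$, that
$$\partial g(x)\subseteq\partial g(\mathsf P_f(x))\ \text{ for all }x\quad\Longrightarrow\quad \mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g. \tag{1}$$

**Definition 1** ([1]). *A function $f\in\Gamma_0$ is s.p.d. if $\partial f(x)\subseteq\partial f(\mathsf P_{tf}(x))$ for all $x\in\mathcal H$ and $t>0$.*

Write $\partial^0f(x)$ for the subgradient of least norm. We use the following standard facts [11, 12]. From each $x\in\operatorname{dom}\partial f$ starts a unique *gradient flow* $u:[0,\infty)\to\operatorname{dom}\partial f$. It is Lipschitz, and its right derivative is $-p(t)$, where $p(t)=\partial^0f(u(t))$ is right-continuous. The function $f\circ u$ is Lipschitz with right derivative $-\|p(t)\|^2$. Also, $\mathsf P_{tf}(x)\to x$ as $t\downarrow0$ when $f$ has dense domain, and $\mathsf P_{tf}(x)$ converges to the minimizer of $f$ as $t\to\infty$ when there is exactly one.

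A *gauge* is a positively homogeneous $\kappa\in\Gamma_0$. With $K=\partial\kappa(0)$ we have
$$\kappa(x)=\sup_{q\in K}\langle q,x\rangle,\qquad \partial\kappa(x)=\{q\in K:\langle q,x\rangle=\kappa(x)\},\qquad \mathsf P_{t\kappa}(x)=t\,\mathsf P_\kappa(x/t). \tag{2}$$
We call $\kappa$ *definite* if its domain is dense and $\kappa(x)>0$ for $x\ne0$. Its polar is $\kappa^\circ(x)=\inf\{t>0:x\in tK\}$. A densely defined closed seminorm is definite on the orthogonal complement of its kernel.

Let $D\subseteq L^2(0,\infty)$ be the cone of nonnegative nonincreasing functions, and let $a^\downarrow\in D$ be the decreasing rearrangement of $|a|$. A function $F$ on $L^2(0,\infty)$ is *symmetric* if $F(a)=F(a^\downarrow)$. The supremum of $\langle a',b\rangle$ over all $a'$ with $a'^\downarrow=a^\downarrow$ is $\langle a^\downarrow,b^\downarrow\rangle$ [13, Chapter 2]. Hence the Fenchel conjugate of a symmetric $F$ is symmetric, and
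$$F^*(b)=\sup_{a\in D}\ \langle a,b\rangle-F(a)\qquad(b\in D). \tag{3}$$

## 3 Main Results

We want to understand the identity
$$\mathsf P_{2tf}=\mathsf P_{tf}\circ\mathsf P_{tf}\qquad\text{for all }t>0. \tag{4}$$
For a gauge, the case $t=1$ implies all the others, by (2). The following example guides our definitions.

**Example 1.** Let $\kappa$ be the nuclear norm and $X=\sum_j\sigma_ju_jv_j^\top$ a singular value decomposition. Then
$$\mathsf P_{t\kappa}(X)=\int_t^\infty p(s)\,ds,\qquad p(s)=\sum_{\sigma_j>s}u_jv_j^\top .$$
Each $p(s)$ is a subgradient of $\kappa$ at itself, and $\|p(s)\|^2$ counts the singular values above $s$. So the singular values can be read off the regularization path, without reference to matrices.

### 3.1 A Necessary and Sufficient Condition

**Theorem 1.** *For $f\in\Gamma_0$ the following are equivalent:*

*i) $f$ is s.p.d.;*

*ii) the identity (4) holds;*

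*iii) for every $x\in\operatorname{dom}\partial f$, the vector $p=\partial^0f(x)$ satisfies $\langle q,p\rangle\le\|p\|^2$ for all $q$ in the range of $\partial f$.*

*They imply that $t\mapsto\mathsf P_{tf}(x)$ is the gradient flow from $x$, for every $x\in\operatorname{dom}\partial f$. If $f$ has dense domain, this last property is equivalent to them.*

*Proof:* i) $\Rightarrow$ ii) is (1).

ii) $\Rightarrow$ iii): Let $z=x+2tp$, so that $\mathsf P_{2tf}(z)=x$, and put $z'=\mathsf P_{tf}(z)$. By (4), $z'=x+tp'$ for some $p'\in\partial f(x)$. Moreover $2p-p'=(z-z')/t\in\partial f(z')$. Monotonicity of $\partial f$ between $z'$ and $x$ gives $\langle p-p',p'\rangle\ge0$. Hence $\|p'\|\le\|p\|$, and so $p'=p$.

Thus $p\in\partial f(x+tp)$ for every $t>0$. If $q\in\partial f(y)$, then $\langle p-q,x+tp-y\rangle\ge0$. Divide by $t$ and let $t\to\infty$.

iii) $\Rightarrow$ i): We follow [7, Theorem 4.5]. Let $u$ be the flow from $x\in\operatorname{dom}\partial f$, and let $q\in\partial f(u(s))$. The function $f(u(t))-\langle q,u(t)\rangle$ has right derivative $\langle q,p(t)\rangle-\|p(t)\|^2\le0$. Since $u(s)$ minimizes $f-\langle q,\cdot\rangle$, so does $u(t)$ for $t\ge s$. In other words, $\partial f(u(s))\subseteq\partial f(u(t))$. Consequently
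$$\frac{x-u(t)}t=\frac1t\int_0^tp(s)\,ds\in\partial f(u(t)).$$
So $u(t)=\mathsf P_{tf}(x)$, and i) follows.

Finally, if the path equals the flow, then (4) holds on $\operatorname{dom}\partial f$. By continuity it holds on the closure of that set, which is the closure of $\operatorname{dom}f$. ■

For the generalized lasso there is a more concrete test. It is an instance of Brezis's criterion for invariant convex sets [11].

**Proposition 1.** *Let $\kappa(x)=\sum_{i=1}^m|\langle a_i,x\rangle|$ with $a_i\ne0$. Then $\kappa$ is s.p.d. iff, for each $i$, the orthogonal projection onto $a_i^\perp$ does not increase $\kappa$.*

*Proof:* By (2), $\partial\kappa(x)\subseteq\partial\kappa(z)$ iff each $\langle a_i,z\rangle$ is zero or has the sign of $\langle a_i,x\rangle$. So $\kappa$ is s.p.d. iff every $\mathsf P_{t\kappa}$ preserves every halfspace $\{\pm\langle a_i,\cdot\rangle\ge0\}$.

Suppose the projections do not increase $\kappa$. If $y$ lies in one of these halfspaces, projecting $\mathsf P_{t\kappa}(y)$ onto the halfspace increases neither $\kappa$ nor the distance to $y$. By uniqueness, $\mathsf P_{t\kappa}(y)$ was already in it.

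Conversely, let $\kappa$ be s.p.d. and $x\perp a_i$. The flow from $x$ stays in $a_i^\perp$, so $\partial^0\kappa(x)\perp a_i$. Hence $\kappa(x+sa_i)\ge\kappa(x)$ for all $s$. ■

**Corollary 1.** *Let $\kappa(x)=\sum_{m<n}w_{mn}|x_m-x_n|$ be the total variation of a finite graph with weights $w_{mn}=w_{nm}\ge0$. Total variation denoising equals total variation flow, for all data and all times, iff*
$$\sum_{k\ne m,n}|w_{mk}-w_{nk}|\le2w_{mn}\qquad\text{whenever }w_{mn}>0.$$

*Proof:* We must decide whether $s=0$ minimizes $\kappa(x+s(e_m-e_n))$ whenever $x_m=x_n$. By continuity we may assume $x_k\ne x_m$ for all other $k$. The two directional derivatives are then
$$2w_{mn}\pm\sum_{k\ne m,n}\operatorname{sign}(x_m-x_k)(w_{mk}-w_{nk}),$$
and the signs in the sum are arbitrary. ■

**Remark 1.** Among connected triangle-free graphs with unit weights, only paths, cycles and the star with three leaves pass this test. Conditions for a fixed datum were given in [9], and a sufficient condition for monotone paths of submodular penalties in [14].

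### 3.2 A Spectral Theorem

Let $\kappa$ be a definite gauge. As in [6, 7], consider its set of *eigenvectors*
$$E=\{p:p\in\partial\kappa(p)\}=\{p\in K:\kappa(p)\le\|p\|^2\}.$$
This set is closed, and (2) gives
$$\langle p,q\rangle\le\min\{\|p\|^2,\|q\|^2\}\qquad(p,q\in E). \tag{5}$$

A *chain* is a map $c:(0,\infty)\to E$ with $\langle c(s),c(t)\rangle=\|c(t)\|^2$ for $s\le t$. For such $s,t$ we have $\|c(s)-c(t)\|^2=\|c(s)\|^2-\|c(t)\|^2$. So $\|c\|$ is nonincreasing and $c$ is continuous off a countable set. The chain *represents* $x$ if $x=\int_0^\infty c(t)\,dt$ as an improper integral.

**Theorem 2.** *A definite gauge $\kappa$ is s.p.d. iff every $x\in\mathcal H$ is represented by a chain. In that case $x$ has a unique right-continuous chain $p_x$, and*
$$\mathsf P_{t\kappa}(x)=\int_t^\infty p_x(s)\,ds .$$
*Define the spectrum of $x$ to be the nonincreasing function $\lambda_x=\int_0^\infty\mathbf 1_{(0,\|p_x(t)\|^2)}\,dt$ on $(0,\infty)$. Then*
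$$\kappa(x)=\|\lambda_x\|_1,\qquad\|x\|=\|\lambda_x\|_2,\qquad\kappa^\circ(x)=\|\lambda_x\|_\infty,\qquad\langle x,y\rangle\le\langle\lambda_x,\lambda_y\rangle. \tag{6}$$

*Proof:* Suppose $c$ represents $x$, and put $x_t=\int_t^\infty c$. For $s\le t$,
$$\kappa(x_t)\le\int_t^\infty\|c(\tau)\|^2\,d\tau=\langle c(s),x_t\rangle .$$
So equality holds and $c(s)\in\partial\kappa(x_t)$. Averaging over $s\in(0,t)$ gives $(x-x_t)/t\in\partial\kappa(x_t)$, that is, $x_t=\mathsf P_{t\kappa}(x)$. This determines $c$ almost everywhere. Since $c(t+\cdot)$ represents $x_t$, the identity (4) holds if every $x$ is represented.

Conversely, let $\kappa$ be s.p.d. Put $u(t)=\mathsf P_{t\kappa}(x)$ and $p_x(t)=\partial^0\kappa(u(t))$. By (1) and Theorem 1, $u$ is a gradient flow on each interval $[\varepsilon,\infty)$, and $p_x(t)\in E$. For $s\le t$ we have $p_x(s)\in\partial\kappa(u(t))$, so minimality gives $\langle p_x(s),p_x(t)\rangle\ge\|p_x(t)\|^2$. With (5), this shows that $p_x$ is a chain. It represents $x$ because $u(0+)=x$ and $u(\infty)=0$.

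We have seen that $\kappa(u(t))=\int_t^\infty\|p_x\|^2$. As $t\downarrow0$ the left side tends to $\kappa(x)$, since it is at most $\kappa(x)$ and $\kappa$ is closed. This is the first identity in (6). The third holds because $x\in tK$ iff $u(t)=0$. Finally, (5) says that
$$\langle p_x(s),p_y(t)\rangle\le\big\langle\mathbf 1_{(0,\|p_x(s)\|^2)},\mathbf 1_{(0,\|p_y(t)\|^2)}\big\rangle,$$
with equality when $x=y$. Integrate over $[\varepsilon,1/\varepsilon]^2$ and let $\varepsilon\downarrow0$ to obtain the other two claims. ■

In particular, $\|\lambda_x-\lambda_y\|_2\le\|x-y\|$.

We next construct a substitute for the singular vectors. Let $L_x$ be the closed span in $L^2(0,\infty)$ of the indicators of the sets $\{\lambda_x>t\}$, $t>0$. It consists of the square-integrable functions of $\lambda_x$ that vanish where $\lambda_x$ does. The assignment $\mathbf 1_{\{\lambda_x>t\}}\mapsto p_x(t)$ preserves inner products. It therefore extends to a linear isometry $U_x:L_x\to\mathcal H$, with $U_x\lambda_x=x$.

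Let $a\in D\cap L_x$. Each set $\{a>t\}$ is an initial interval of finite length made of level sets of $\lambda_x$. Its indicator is thus an $L^2$ limit of indicators of sets $\{\lambda_x>\tau\}$. Since $E$ is closed, $t\mapsto U_x\mathbf 1_{\{a>t\}}$ is a chain, and it represents $z=U_xa$. By uniqueness,
$$\lambda_z=a\qquad\text{and}\qquad U_z=U_x\text{ on }L_z . \tag{7}$$

**Theorem 3.** *Let $\kappa$ be a definite s.p.d. gauge, and let $F$ be a closed proper convex symmetric function on $L^2(0,\infty)$. Then $F\circ\lambda\in\Gamma_0$, and*
$$(F\circ\lambda)^*=F^*\circ\lambda,\qquad\mathsf P_{F\circ\lambda}(y)=U_y\,\mathsf P_F(\lambda_y).$$

*Proof:* Let $\Pi$ be the orthogonal projection onto $L_y$. It averages over each interval on which $\lambda_y$ is a positive constant, sets a function to zero where $\lambda_y=0$, and changes nothing elsewhere. So $\Pi D\subseteq D$. Chebyshev's integral inequality on each interval gives $\langle\Pi a,b\rangle\le\langle a,b\rangle$ for $a,b\in D$. Applying (3) to $F^*$, we get $F(\Pi a)\le F(a)$ for $a\in D$.

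By (6), $(F\circ\lambda)^*(y)\le F^*(\lambda_y)$. For the reverse inequality, take $a\in D$ and $x=U_y\Pi a$. Then $\langle x,y\rangle=\langle a,\lambda_y\rangle$, and $F(\lambda_x)\le F(a)$ by (7). Now use (3). Applying the resulting formula to $F^*$ shows that $F\circ\lambda$ is a conjugate function, hence closed and convex. It is proper because $F$ is minimized at $0$.

Let $a=\mathsf P_F(\lambda_y)$. Replacing $a$ by $a^\downarrow$, and then by $\Pi a^\downarrow$, increases neither $F$ nor the distance to $\lambda_y$. So $a\in D\cap L_y$. For every $x$,
$$\tfrac12\|x-y\|^2+F(\lambda_x)\ \ge\ \tfrac12\|\lambda_x-\lambda_y\|_2^2+F(\lambda_x)\ \ge\ \tfrac12\|a-\lambda_y\|_2^2+F(a), \tag{8}$$
with equality at $x=U_ya$. ■

For an odd Lipschitz function $\varphi:\mathbb R\to\mathbb R$, define $\varphi[x]=U_x(\varphi\circ\lambda_x)$.

**Corollary 2.** *For a definite s.p.d. gauge, the map $x\mapsto\varphi[x]$ is Lipschitz. It is the gradient of $x\mapsto\int\Phi(\lambda_x)$, where $\Phi(t)=\int_0^t\varphi$.*

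*Proof:* By linearity we may assume $0\le\varphi'\le1$. Let $F(a)=\int\Phi(a)$ and $b=\varphi\circ\lambda_x=\nabla F(\lambda_x)$. Then $F(\lambda_x)+F^*(b)=\langle x,\varphi[x]\rangle$. By Theorem 3 and (7), $\varphi[x]\in\partial(F\circ\lambda)(x)$. Theorem 3 also shows that $\frac12\|\cdot\|^2-F\circ\lambda$ is convex. So $F\circ\lambda$ has a nonexpansive gradient [12, Theorem 18.15]. ■

**Example 2.** Total variation on a path with unit weights is s.p.d. by Corollary 1, and it is definite on vectors of mean zero. It therefore has its own Schatten norms $\|\lambda_x\|_\gamma$, $1\le\gamma\le\infty$, with the usual duality between conjugate exponents. Their proximal maps are obtained from the total variation path and a weighted $\ell_\gamma$ problem.

**Remark 2.** Separable nonconvex penalties transfer too. Let $\psi:[0,\infty)\to[0,\infty]$ be lower semicontinuous with $\psi(0)=0$, and let $\varphi(t)$ be the least minimizer of $\frac12(s-t)^2+\psi(s)$ over $s\ge0$. Then $\varphi$ is nondecreasing and $\varphi(t)\le2t$. The inequalities (8), with $a=\varphi\circ\lambda_y$, show that $U_ya$ globally minimizes $\frac12\|x-y\|^2+\int\psi(\lambda_x)$.

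### 3.3 Decomposing with Other Regularizers

A continuous gauge that decomposes with all multiples of $\kappa$ decomposes with the whole family of Theorem 3.

**Theorem 4.** *Let $\kappa$ be a definite s.p.d. gauge and $g$ a continuous gauge. The following are equivalent:*

*i) $\mathsf P_{t\kappa+g}=\mathsf P_{t\kappa}\circ\mathsf P_g$ for all $t>0$;*

*ii) the coarea formula $g(x)=\int_0^\infty g(p_x(t))\,dt$ holds for all $x$;*

*iii) $\mathsf P_{F\circ\lambda+g}=\mathsf P_{F\circ\lambda}\circ\mathsf P_g$ for every $F$ as in Theorem 3.*

*Proof:* i) $\Rightarrow$ ii): Let $v\in\partial g(y)$ and $z=\mathsf P_{s\kappa}(y)$. By i), $z=\mathsf P_{s\kappa+g}(y+v)$. From (2) we get $\langle y+v-z,z\rangle=s\kappa(z)+g(z)$ and $\langle y-z,z\rangle=s\kappa(z)$. Hence $v\in\partial g(z)$, and $g$ is affine on the segment $[z,y]$.

Now put $u(t)=\mathsf P_{t\kappa}(x)$ and take $y=u(t)+sp_x(t)$, so that $z=u(t)$. As $s>0$ is arbitrary, $g$ is affine on this whole ray. By homogeneity its slope there is $g(p_x(t))$. Since $g$ is Lipschitz, the left derivative of $g\circ u$ is $-g(p_x(t))$ wherever $u$ is differentiable. Integration gives ii).

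ii) $\Rightarrow$ iii): Let $v\in\partial g(x)$. The function $g(p_x(t))-\langle v,p_x(t)\rangle$ is nonnegative and right-continuous, with integral zero. So the closed convex cone $\{z:v\in\partial g(z)\}$ contains every $p_x(t)$. It then contains $U_x(D\cap L_x)$, and in particular $\mathsf P_{F\circ\lambda}(x)$. Apply (1).

iii) $\Rightarrow$ i): Take $F=t\|\cdot\|_1$. ■

**Remark 3.** For the Hilbert norm, ii) holds for every continuous gauge, and we recover the decomposition with radial functions in [1]. For the $\ell_1$ norm, ii) says that $g$ is the Lovász extension of its values on sign vectors. Yu's scaling invariance and his decompositions with symmetric functions are thus two instances of one statement.

### 3.4 Soft-Thresholding Norms

From now on $\mathcal H$ is finite-dimensional and $\kappa$ is a norm. Formula (7) lets us change the spectrum of $x$ as long as we keep its order and sign. For the nuclear norm we may change the singular values arbitrarily. We now determine all norms with this stronger property.

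**Definition 2.** *A norm $\kappa$ is a soft-thresholding norm if every $x$ lies in the span of an orthonormal family $e_1,\dots,e_k$ for which there are weights $w_j>0$ with*
$$\mathsf P_\kappa\Big(\sum_jy_je_j\Big)=\sum_j\operatorname{sign}(y_j)(|y_j|-w_j)_+\,e_j\qquad\text{for all }y\in\mathbb R^k. \tag{9}$$

The family, its size and the weights may depend on $x$ in any way.

We also need the property through which Candès and Recht [10] gave a unified analysis of sparse, block-sparse and low-rank recovery. A norm is *decomposable at $x$* if there are a subspace $V$ and a vector $s\perp V$ with
$$\partial\kappa(x)=s+(K\cap V),\qquad\kappa(v)=\max_{q\in K\cap V}\langle q,v\rangle\quad(v\in V). \tag{10}$$

Two families of norms appear in the answer. That they are norms is part of the proof below.

**Cartan norms.** Let $\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a real reductive Lie algebra. Give $\mathfrak p$ an inner product that is invariant under the compact group $G$ generated by $\operatorname{ad}\mathfrak k$. Suppose that a maximal abelian subspace of $\mathfrak p$ has an orthonormal basis which the Weyl group permutes up to sign. The $\ell_1$ norm in this basis extends uniquely to a $G$-invariant function on $\mathfrak p$. Examples are the Euclidean norm and the nuclear norm of real, complex or quaternionic matrices. So is the trace norm of Hermitian matrices, including the $3\times3$ octonionic ones.

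**Clifford norms.** Let $A_0,\dots,A_m$ be symmetric matrices of size $2l$ with $A_iA_j+A_jA_i=2\delta_{ij}\mathrm{Id}$, where $1\le m\le l-2$. Put $h(x)=\big(\sum_i\langle A_ix,x\rangle^2\big)^{1/2}$. The two associated norms are
$$\Big(\|x\|^2+h(x)\Big)^{1/2}\qquad\text{and}\qquad\Big(\|x\|^2+\sqrt{\|x\|^4-h(x)^2}\Big)^{1/2}. \tag{11}$$

**Theorem 5.** *For a norm $\kappa$ on a finite-dimensional Euclidean space $\mathcal H$, the following are equivalent:*

*i) $\kappa$ is a soft-thresholding norm;*

*ii) $\kappa$ is s.p.d. and decomposable at every point;*

*iii) $\kappa$ is s.p.d. and $x\mapsto\int\lambda_x^4$ is of class $C^4$ on $\mathcal H$;*

*iv) there is an orthogonal splitting $\mathcal H=\bigoplus_b\mathcal H_b$ with $\kappa(x)=\sum_bc_b\kappa_b(x_b)$, where $c_b>0$ and each $\kappa_b$ is, up to a linear isometry, a Cartan norm or a Clifford norm.*

We first state the geometric results that we use. Let $M$ be a compact connected smooth submanifold of a sphere centered at the origin. It is *isoparametric* if its normal bundle in $\mathcal H$ is flat and its principal curvatures along parallel normal fields are constant. For such $M$ the following hold [15], [16, Chapter 6].

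- **(G1)** The sets $\{x+\xi(x):x\in M\}$, with $\xi$ a parallel normal field, are compact smooth submanifolds that partition $\mathcal H$. We call them *leaves*. The normal spaces of $M$ cover $\mathcal H$. Each normal space $N$ meets every leaf in one orbit of a finite reflection group $W$ on $N$.
- **(G2)** The distance from $y\in N$ to any leaf is attained at a point of $N$.
- **(G3)** Every $W$-invariant polynomial on $N$ extends to a polynomial on $\mathcal H$ that is constant on leaves.
- **(G4)** If $W$ is a direct product of groups acting on orthogonal summands of $N$, then $\mathcal H$ and the leaves split accordingly. The vectors fixed by $W$ form a factor whose leaves are points.

We also use the classification.

- **(G5)** The $G$-orbits in $\mathfrak p$ are the leaves of an isoparametric submanifold, whose normal spaces are the maximal abelian subspaces [16]. So are the level sets of $(\|x\|,h(x))$; their normal spaces are planes on which $h=\|x\|^2|\sin2\theta|$ in polar coordinates [17]. Conversely, let $W$ be irreducible. The leaves are of the first kind if $W$ has rank one, type $A_2$ [18], or rank at least three [19]. They are of one of the two kinds if $W$ has type $B_2$ [20, 21].

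The last ingredient is topological. Guerra and Tione [22] prove a related and more general constancy theorem for the index; the simple case that we need has a short proof.

**Lemma 1.** *Let $\Psi$ have a Lipschitz and injective gradient on an open ball. Then the Hessian has the same number of negative eigenvalues at all points where $\nabla\Psi$ has an invertible derivative.*

*Proof:* Join two such points by a segment. For $x$ on it, consider the gradient field $z\mapsto\nabla\Psi(x)-\nabla\Psi(x+z)$ on a fixed small closed ball about $0$. It vanishes only at $0$. A complete orbit in the ball must tend to $0$ at both ends, and so is constant because the potential is monotone along it. The ball therefore isolates the invariant set $\{0\}$.

At an endpoint with Hessian $A$, the same is true on a smaller ball for all convex combinations of this field with $z\mapsto-Az$. The Conley index is constant along continuous families with a common isolating neighborhood [23]. For $z\mapsto-Az$ it is a pointed sphere whose dimension is the number of negative eigenvalues of $A$. ■

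*Proof of Theorem 5:* Whenever $\kappa$ is s.p.d., we have $\dim L_x\le\dim\mathcal H$. So $\lambda_x$ takes finitely many positive values $\sigma_1>\dots>\sigma_r$, and
$$x=\sum_{j=1}^r\sigma_jd_j,\qquad d_j=U_x\mathbf 1_{\{\lambda_x=\sigma_j\}},\qquad\varphi[x]=\sum_j\varphi(\sigma_j)d_j .$$
The $d_j$ are orthogonal. Put $m_j=\|d_j\|^2$, $p_0=0$ and $p_j=d_1+\dots+d_j$. The $p_j$ are the values of the chain $p_x$. Since $\lambda_x\le\kappa^\circ(x)$, Corollary 2 applies locally to every smooth odd $\varphi$.

**ii) $\Rightarrow$ i):** Choose $t_0>\dots>t_r>0$ with $p_x(t_j)=p_j$. By (10), the subdifferential at $\mathsf P_{t_j\kappa}(x)$ has the form $s_j+K_j$, where $K_j=K\cap V_j$ and $s_j\perp V_j$. Its element of least norm is $s_j$, so $s_j=p_j$.

These subdifferentials grow with $t$, which gives $d_j+K_j\subseteq K_{j-1}$. Each $K_j$ is symmetric about $0$. By downward induction, every sum $\sum_j\pm d_j$ lies in $K$. For $q\in K_{j-1}$,
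$$\langle q,d_j\rangle=\langle p_{j-1}+q,p_j\rangle-\|p_{j-1}\|^2\le\|p_j\|^2-\|p_{j-1}\|^2=m_j .$$
As $d_j\in V_{j-1}$, (10) gives $\kappa(d_j)\le m_j$. Together these facts show that
$$\kappa\Big(\sum_j\mu_jd_j\Big)=\sum_jm_j|\mu_j|\qquad(\mu\in\mathbb R^r). \tag{12}$$
Let $y=\sum_j\mu_jd_j$ and $z=\sum_j\operatorname{sign}(\mu_j)(|\mu_j|-1)_+d_j$. Then $y-z\in K$ and $\langle y-z,z\rangle=\kappa(z)$, so $z=\mathsf P_\kappa(y)$. This is (9), with $e_j=d_j/\|d_j\|$ and $w_j=\|d_j\|$.

**iii) $\Rightarrow$ i):** For odd $k$ write $x^{[k]}=\sum_j\sigma_j^kd_j$. A $C^4$ function that is positively homogeneous of degree four is a polynomial. By Corollary 2, so is $T(x)=x^{[3]}$. By (7), for $\varepsilon\ge0$,
$$T(x+\varepsilon x^{[k]})=\sum_j(\sigma_j+\varepsilon\sigma_j^k)^3d_j .$$
Hence $3x^{[k+2]}=DT(x)\,x^{[k]}$, and all odd powers are polynomial maps.

Fix $x$. The identity $(\sum_j\mu_jd_j)^{[k]}=\sum_j\mu_j^kd_j$ holds for $\mu_1>\dots>\mu_r>0$, and therefore for all $\mu$. Let $\varphi(t)=\operatorname{sign}(t)(|t|-1)_+$, so that $\varphi[\cdot]=\mathsf P_\kappa$. Approximating $\varphi(t)/t$ by even polynomials, uniformly on a large interval, gives $\mathsf P_\kappa(\sum_j\mu_jd_j)=\sum_j\varphi(\mu_j)d_j$.

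**i) $\Rightarrow$ iv):** By (9) and (2), $\kappa$ satisfies (4), so it is s.p.d. On the span of a family as in (9), differentiating the path identifies the chain and gives
$$\varphi\Big[\sum_jy_je_j\Big]=\sum_jw_j\,\varphi(y_j/w_j)\,e_j,\qquad\kappa\Big(\sum_jy_je_j\Big)=\sum_jw_j|y_j| . \tag{13}$$
In particular, the $d_j$ are sums of vectors $\pm w_ie_i$ over disjoint index sets, so (12) holds. Moreover, for all odd Lipschitz $\chi$ and $\psi$, monotone or not,
$$\chi[\psi[x]]=(\chi\circ\psi)[x]. \tag{14}$$
We proceed in five steps.

*Step 1: The regular set.* Let $\Omega$ be the set on which $r$ is maximal, and let $x_0\in\Omega$. The map $\lambda$ is continuous into $L^2$. So for $x$ near $x_0$, the function $\lambda_x$ takes a value near each $\sigma_j(x_0)$. By maximality it takes no other positive value. Thus $\Omega$ is open and the $\sigma_j$ are continuous on it.

Near $x_0$ we have $d_j(x)=\varphi_j[x]$, where $\varphi_j$ equals $1$ near $\sigma_j(x_0)$ and $0$ near the other values. By Corollary 2, $d_j$ is locally a Lipschitz gradient field. By (5),
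$$\big|\,\|p_j(x)\|^2-\|p_j(x')\|^2\big|\le\|p_j(x)-p_j(x')\|^2=O(\|x-x'\|^2).$$
So the $m_j$ are locally constant. The potential of $d_j$ in Corollary 2 is then $m_j\sigma_j$ plus a constant, and therefore
$$\nabla\sigma_j=d_j/m_j . \tag{15}$$

*Step 2: The Hessians.* At almost every $x\in\Omega$ all the $d_j$ are differentiable. Fix such a point. The derivatives $B_j=Dd_j(x)$ are symmetric. They vanish on $N=\operatorname{span}\{d_1,\dots,d_r\}$, because by (7) the $d_j$ do not change when $x$ moves slightly within $N$.

Let $B(\mu)$ be the restriction of $\sum_j\mu_jB_j$ to $N^\perp$. If $\psi$ is smooth and odd with $\psi(\sigma_j)=\mu_j$, then by (15) the derivative of $\psi[\cdot]$ at $x$ acts as
$$\psi'(\sigma_j)\ \text{ on }d_j,\qquad B(\mu)\ \text{ on }N^\perp . \tag{16}$$
In particular $B(\sigma)=\mathrm{Id}$.

Call $\mu$ *regular* if the numbers $|\mu_j|$ are distinct and nonzero. For regular $\mu$, choose a smooth odd Lipschitz $\psi$ with $\psi(t)=\mu_j+t-\sigma_j$ near each $\sigma_j$. There is an odd Lipschitz $\chi$ with $\chi\circ\psi=\mathrm{id}$ near these points. By (14), $\psi[\cdot]$ has a Lipschitz left inverse near $x$. Hence $B(\mu)$ is invertible for every regular $\mu$.

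If $\mu_1>\dots>\mu_r>0$, we may also take $\psi$ increasing and bi-Lipschitz. Then $\psi[\cdot]$ is a bi-Lipschitz bijection of $\Omega$ that leaves each $d_j$ unchanged. So $d_j$ is differentiable at $\psi[x]$, with derivative $B_jB(\mu)^{-1}$ on $N^\perp$. This derivative is symmetric, so $B_j$ commutes with $B(\mu)$ on $N^\perp$. As $\mu$ ranges over an open set, all the $B_j$ commute.

In a common eigenbasis, the eigenvalues of $B(\mu)$ are linear forms in $\mu$. Each equals $1$ at $\sigma$ and vanishes at no regular point. Its kernel must then be one of the finitely many hyperplanes of nonregular points. Thus the eigenvalues are
$$\frac{\beta(\mu)}{\beta(\sigma)},\qquad\beta\in R=\{\mu_i\}\cup\{\mu_i\pm\mu_j:i<j\}, \tag{17}$$
with some multiplicities $k_\beta(x)\ge0$.

*Step 3: The multiplicities are locally constant.* Fix $x_0\in\Omega$ and a regular $\mu$, and choose $\psi$ as in Step 2 for the values $\sigma_j(x_0)$. On a small ball about $x_0$, the map $\psi[\cdot]$ is a Lipschitz and injective gradient field. Every $\beta\in R$ is positive at $\sigma$. So by (16) and (17), at almost every $x$ in the ball its derivative is invertible and has
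$$\sum_{\beta(\mu)<0}k_\beta(x)$$
negative eigenvalues. By Lemma 1 this number does not depend on $x$. Apply this to two regular vectors $\mu$ that are separated only by the hyperplane $\beta=0$, and subtract. It follows that $k_\beta$ is almost everywhere constant near $x_0$.

*Step 4: Smoothness.* Write $\beta(\mu)=\sum_j\beta_j\mu_j$. Taking traces in (17) and using (15), we obtain
$$m_j\,\Delta\sigma_j=\sum_{\beta\in R}k_\beta\,\frac{\beta_j}{\beta(\sigma)}$$
almost everywhere. Since $\sigma_j$ is locally $C^{1,1}$, this also holds in the sense of distributions. The right side is a smooth function of $\sigma$. Iterating interior Schauder regularity shows that the $\sigma_j$ are $C^\infty$ on $\Omega$.

Let $M$ be the component of $x_0$ in $\{x:\lambda_x=\lambda_{x_0}\}$. It is a compact subset of $\Omega$ and lies in a sphere. Locally it is a level set of the submersion $\sigma$, so it is a smooth submanifold with normal frame $d_1,\dots,d_r$. This frame is parallel, because $B_j$ takes values in the tangent space $N^\perp$. The shape operator of $\sum_j\mu_jd_j$ is $-B(\mu)$, and its eigenvalues are constant on $M$ by (17) and Step 3. Hence $M$ is isoparametric.

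*Step 5: The list.* The leaves are the sets $\{\sum_j\mu_jd_j(x):x\in M\}$. By (12), $\kappa$ is constant on each. So $W$ preserves the weighted $\ell_1$ norm (12), and therefore acts by signed permutations of the vectors $d_j/\|d_j\|$ that preserve the weights.

Group the coordinate axes into $W$-orbits. A reflection in $W$ is a sign change or a signed transposition, so it acts within one orbit. By (G4), $\mathcal H$ splits into corresponding summands $\mathcal H_b$. By (12), $\kappa$ is the sum of its restrictions to them, and on a normal space of $\mathcal H_b$ it is a multiple of the $\ell_1$ norm.

A group generated by such reflections that is transitive on $k$ axes is of type $B_k$, of type $D_k$, or of type $A_{k-1}$ with one fixed line. Unless it is $B_2$, each of its irreducible factors has rank one, type $A_2$, or rank at least three. Then (G4) and (G5) give a Cartan norm, a fixed line being absorbed into the center of the Lie algebra.

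In type $B_2$, either we again have a Cartan norm, or the leaves are the level sets of $(\|x\|,h(x))$. In the latter case the coordinate axes are perpendicular mirrors of $W$, lying at $\theta=0,\pi/2$ or at $\theta=\pm\pi/4$. The squared $\ell_1$ norm is accordingly $\|x\|^2(1+|\sin2\theta|)$ or $\|x\|^2(1+|\cos2\theta|)$. These are the two norms in (11).

**iv) $\Rightarrow$ i) and iii):** Take the product of the isoparametric submanifolds given by (G5). The function in iv) is constant on its leaves, and on each normal space $N$ it is a $W$-invariant weighted $\ell_1$ norm $\sum_jw_j|y_j|$.

Let $Z$ be the union of the leaves through the points $\sum_j\pm w_je_j$. Leaves lie in spheres about the origin, so (G2) gives $\kappa(y)=\max_{z\in Z}\langle y,z\rangle$. Thus every function of the form iv) is indeed a norm. By (G2) again, $\mathsf P_\kappa$ maps $N$ into $N$, which gives (9). On $N$ we have $\int\lambda_y^4=\sum_jy_j^4/w_j^2$. So this function is constant on leaves, and it is a polynomial by (G3).

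**iv) $\Rightarrow$ ii):** We already know that $\kappa$ is s.p.d. Let $x\in N$ and $s=\sum_j\operatorname{sign}(x_j)w_je_j$. Both points lie in the relative interior of a cone on which $\kappa$ is linear, so $\partial\kappa(x)=\partial\kappa(s)$. The map $T(y)=y^{[3]}$ is the gradient of a polynomial. Put $V=\ker DT(s)$.

Call $v$ *disjoint from $s$* if the two vectors lie in a common normal space and have disjoint supports there. We claim that $V$ is exactly the set of such $v$. By (13), they all belong to $V$. Conversely, let $v\in V$. By (13), $T$ is the identity on the leaf through $s$. Since $DT(s)$ is symmetric, $v$ is normal to that leaf. So for small $\varepsilon>0$, the point $s$ is the unique nearest point of the leaf to $s+\varepsilon v$. By (G2), a normal space containing $s+\varepsilon v$ also contains $s$. In that space, (13) and $DT(s)v=0$ force the supports to be disjoint.

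By (9), $K$ meets each normal space in the box $|y_j|\le w_j$. The claim now gives $s\perp V$, the inclusion $s+(K\cap V)\subseteq\partial\kappa(s)$, and the second part of (10). Finally, if $z\in\partial\kappa(s)$, then $\mathsf P_\kappa(s+z)=s$. Reading this in a normal space containing $s+z$ shows that $z-s$ lies in the box and is disjoint from $s$. So $z-s\in K\cap V$, which proves (10). ■

**Example 3.** Neither half of ii) suffices alone. The $\ell_\infty$ norm on $\mathbb R^3$ is s.p.d. [1, 2], but some of its subdifferentials are triangles, so it is not decomposable everywhere. The $\ell_3$ norm on $\mathbb R^2$ is decomposable everywhere, with $V=\{0\}$ away from the origin. It is not s.p.d., since its gradient at $(2,1)$ is not an eigenvector.

**Remark 4.** For $m=1$, the norms (11) are $\sqrt2$ times the spectral norm and the nuclear norm of $2\times l$ matrices. On the other hand, infinitely many Clifford families are inhomogeneous [17]. Their norms have singular values, a trace inequality and singular value thresholding, yet the vectors with given singular values need not form an orbit of any group of isometries. Theorem 5 shows that, among soft-thresholding norms, they are the only source of this phenomenon.

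## 4 Conclusion

We characterized the self-prox-decomposable functions on a Hilbert space. For definite gauges the property is equivalent to a spectral theorem, which provides a trace inequality, a family of regularizers with computable proximal maps, and a coarea criterion for prox-decomposition. In finite dimension we listed all norms whose proximal map is soft-thresholding in the sense of Definition 2. Up to weighted direct sums, they are the Cartan norms, which include the familiar examples, and the Clifford norms. The classification does not cover infinite-dimensional spaces or gauges that are not even, and we leave those cases open.
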